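# One Shuffle Suffices for Cyclic Coordinate Descent on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polyhedral coordinate descent method (PolyCD) of Mazumder and Wang minimizes a smooth convex function over a polytope by visiting its $M$ vertices in a fixed cyclic order and moving toward each in turn. Its known error bound after $t$ cycles is $O(M/t)$, whereas the Frank-Wolfe method attains $O(1/t)$ after $t$ scans of the vertices. We ask whether the factor $M$ is the price of using a fixed order, or only of using a bad one. For a bad order we show that the factor is necessary, already for a quadratic in $\mathbb R^3$. If the vertices are shuffled once and that order is kept in all cycles, we prove that PolyCD with exact line search has expected error $O(\log^6 M/t)$. The bound holds on every polytope, uniformly over starting points. It covers all convex quadratics and a class of composite losses that includes logistic regression. Up to the logarithmic factor, no order does better in the worst case.

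## 1 Introduction

Cyclic methods repeat the same sequence of simple updates until convergence. They suit large problems because each update is cheap and the data are read sequentially. Mazumder and Wang [10] carried this idea over to the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in S=\operatorname{conv}\{v^1,\dots,v^M\}. \tag{1.1}$$

Their algorithm, PolyCD, takes the vertices in the order in which they are listed. In its line search version, it minimizes $f$ on the segment from the current point to each vertex. If $f$ is convex and $L$-smooth and $S$ has diameter $D$, they prove [10, Theorem 2.1] that after $t$ cycles

$$f(x^t)-f^*\le \frac{\max\{f(x^1)-f^*,\ 4MLD^2\}}{t}. \tag{1.2}$$

A cycle looks at every vertex once. So does an iteration of the Frank-Wolfe (FW) method when its linear subproblem is solved by enumeration, but the FW bound has no factor $M$. In [10] this gap is likened to the one between cyclic and greedy coordinate descent (CD).

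The vertices of a polytope have no preferred order, and (1.2) treats all $M!$ orders alike. This raises the question we study.

> *Does PolyCD lose the factor $M$ because its order is fixed, or only because a few orders are bad?*

Experience with classical CD suggests the first answer. Its standard hard example is invariant under permutations of the coordinates, so it is equally hard for every fixed order [7, 13]. For the bound (1.2), we show that the second answer is correct on a broad class of objectives.

* There are instances in $\mathbb R^3$ and orders for which the error is of order $LD^2\min\{1,M/t\}$. Thus (1.2) is tight (Theorem 3.1).
* On every instance of the class, a uniformly random order, drawn once, replaces $M$ by $\log^6M$ (Theorem 2.1). There is no dependence on the dimension or on the facial structure of $S$.

The class consists of the functions

$$f(x)=g(Ax)+\langle c,x\rangle,\qquad A\in\mathbb R^{n\times d}, \tag{1.3}$$

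where $g$ is smooth and strongly convex with a Lipschitz Hessian. The matrix $A$ is arbitrary, so $f$ need not be strongly convex. Every convex quadratic has this form.

### 1.1 Related literature

We know of no earlier analysis of how the order of the vertices affects PolyCD. For a general polytope, (1.2) is the best published bound known to us.

#### 1.1.1 Frank-Wolfe methods

The FW method [3] has error $O(C_f/t)$, where $C_f\le LD^2$ is the curvature constant [5]. Zigzagging makes the order $1/t$ sharp [2], and Theorem 3.1(2) is a version of that classical phenomenon.

Several methods obtain an $O(1/t)$ rate per pass over the vertices with no factor $M$. Projected-vertex descent [8] scans all vertices before taking one step. Subsampled FW [6] draws a fresh random set of vertices for each step. Lazy FW [1] accepts a vertex only if its slope exceeds a threshold. Theorem 2.1 shows that PolyCD reaches this rate, up to logarithms, without comparisons between vertices, fresh samples or thresholds.

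#### 1.1.2 Coordinate descent methods

Sun and Ye [13] showed that cyclic CD can be slower than randomized CD by a factor quadratic in the dimension. Lee and Wright [7] showed that drawing a new permutation in every cycle repairs that example. Li and Sun [9] recently proved that such reshuffling matches randomized CD on all unconstrained smooth strongly convex problems. These analyses use the independence of each permutation from the point at which its cycle starts. With a single shuffle, that independence is lost after the first cycle.

For fixed orders, Oswald and Zhou [12] improved the bounds for Gauss-Seidel iterations by reordering the equations. Gladin and Ibodova [4] give order-dependent contraction factors for box-constrained quadratics. Both rely on the triangular part of a fixed matrix, whereas the search directions of PolyCD change with the iterate. A single shuffle has also been analyzed for incremental gradient methods with small steps [11]. As in that work, one of our lemmas (Lemma A.3) bounds a randomly ordered sum of vectors attached to a deterministic reference point.

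We borrow two tools: Talagrand's inequality for random permutations [14], and the use of the perceptron algorithm to bound covering numbers [15].

### 1.2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $[M]=\{1,\dots,M\}$. We assume $M\ge2$ and identify $[M]$ with $\mathbb Z_M$ when indices are shifted. The point $x^*$ is a minimizer of (1.1), and $f^*=f(x^*)$.

**Assumption 1.** The function $f$ has the form (1.3), where $g:\mathbb R^n\to\mathbb R$ is twice differentiable, $\mu_gI\preceq\nabla^2g\preceq L_gI$ with $\mu_g>0$, and $\nabla^2 g$ is $L_2$-Lipschitz.

Under this assumption we set

$$D_A:=\max_{x,x'\in S}\|A(x-x')\|,\qquad \kappa:=L_g/\mu_g,\qquad \nu:=L_2D_A/L_g.$$

For a convex quadratic with Hessian $H$, take $A=H^{1/2}$ and $g=\frac12\|\cdot\|^2$. Then $\kappa=1$, $\nu=0$ and $L_gD_A^2=C_f$.

Section 2 states the algorithm and the main theorem. Section 3 gives the lower bounds, and Section 4 discusses applications. The proofs are in the appendices.

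## 2 PolyCD with a single shuffle

Algorithm 1 is the line search version of [10, Algorithm 1], with the order made explicit.

> **Algorithm 1** (PolyCD in the order $\sigma$)
>
> Fix a permutation $\sigma$ of $[M]$ and a point $x^{0,0}\in S$.
>
> For $t=0,1,2,\dots$ and $k=1,\dots,M$, choose
> $$\alpha_{t,k}\in\operatorname*{argmin}_{\alpha\in[0,1]} f\big(x^{t,k-1}+\alpha(v^{\sigma(k)}-x^{t,k-1})\big)$$
> and set $x^{t,k}=x^{t,k-1}+\alpha_{t,k}(v^{\sigma(k)}-x^{t,k-1})$.
>
> At the end of each cycle, set $x^{t+1,0}=x^{t,M}$.

Write $x^t=x^{t,0}$. Let $\mathrm{err}_t(\sigma)$ be the supremum of $f(x^t)-f^*$ over all starting points and all ways of breaking ties in the line search.

### 2.1 Convergence guarantees

**Theorem 2.1** (Single shuffle). *Suppose Assumption 1 holds and $\sigma$ is a uniformly random permutation. There is a constant $C$, depending only on $\kappa$ and $\nu$, such that the following hold for every $t\ge1$.*

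*(1) For every $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$\mathrm{err}_t(\sigma)\le \frac{C\,L_gD_A^2\,\log^6(M/\delta)}{t}.$$

*(2) In expectation,*
$$\mathbb E\,\mathrm{err}_t(\sigma)\le \frac{C\,L_gD_A^2\,\log^6M}{t}.$$

*For convex quadratics, $C$ is an absolute constant and $L_gD_A^2=C_f$.*

The supremum over starting points is inside the probability. The starting point may therefore depend on $\sigma$, as it does under warm starts.

We briefly describe the idea of the proof. Just after a vertex is visited, it no longer gives a descent direction. A cycle that makes little progress far from the optimum must therefore carry the gradient around a loop that avoids each vertex when its turn comes. Such a loop can be cheap, because $M$ small steps may decrease $f$ by only about $1/M$ times the squared length of the loop.

We average the gradient loop over a block of cycles and test it against every pattern of displacements that PolyCD could produce in any order. These patterns form a set that does not depend on $\sigma$. Because the loop avoids the vertices, its largest correlation with this set is small. For a random order, concentration shows that the same holds when the loop is delayed by any number of steps. However, some delayed copy of a loop always correlates strongly with the displacements that generated it. A bound on the sum of the step sizes turns this tension into a contradiction.

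We do not claim that the exponent $6$ is sharp, and we have not optimized the constant. The theorem does not cover smooth convex functions outside Assumption 1, the one-dimensional gradient steps of [10], or cycles that contain away steps.

## 3 Lower bounds for PolyCD

The next theorem shows that a bad order does cost the factor $M$, and that no order improves on $1/t$.

**Theorem 3.1** (Lower bounds). *Let $f(x)=\frac12x_1^2+x_2$ on $\mathbb R^3$, so that $L=1$. Let $M\ge4$ be even and let $t\ge1$. For each of the following statements, there are a polytope with $M$ vertices, $D^2\le6$ and $C_f=4$, and a starting point, for which it holds.*

*(1) For some order $\sigma$,*
$$f(x^t)-f^*\ge\min\Big\{\frac18,\ \frac{M}{1024\,t}\Big\}.$$

*(2) For every order $\sigma$,*
$$f(x^t)-f^*\ge\frac1{256\,t}.$$

For $t\ge M$, shuffling the instance in part (1) once reduces the expected error by a factor of order at least $M/\log^6M$.

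The shuffle cannot be replaced by a deterministic order that depends only on $S$. Indeed, Algorithm 1 produces the same objective values when it is applied to $\lambda\mapsto f(\sum_i\lambda_iv^i)$ on the standard simplex, and this substitution preserves $C_f$. After relabeling, every order of the vertices of the simplex satisfies the bound in part (1) for some quadratic with $C_f=4$.

## 4 Applications

### 4.1 Optimization on the $\ell_1$-norm ball

Consider minimizing $\|Ax-b\|^2$ subject to $\|x\|_1\le\rho$. Here $M=2d$, and the second term in (1.2) is $64\,d\rho^2\|A\|^2/t$. After one shuffle of the signed columns of $A$, Theorem 2.1 gives the expected error

$$O\Big(\frac{\rho^2\max_j\|Ae_j\|^2\,\log^6(2d)}{t}\Big).$$

No condition on the correlations between the columns is needed.

For logistic regression on the same ball, the margins lie in $[-r,r]$, where $r=\rho\max_{i,j}|A_{ij}|$. Extend the logistic loss beyond this interval by its second-order Taylor polynomials at $\pm r$. This leaves $f$ unchanged on $S$, and Assumption 1 holds with $L_g=1/4$, $\kappa\le e^r$ and $\nu\le D_A\le 2r\sqrt n$. For given $r$ and $n$, the bound depends on the number of features only through $\log^6(2d)$.

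### 4.2 Quadratic problems on a convex hull

Finding the nearest point in a convex hull, the dual of the minimum enclosing ball problem, and the subproblems of fully corrective FW for a quadratic loss all have the form (1.1) with quadratic $f$. The points may be numerous, clustered or affinely dependent. Theorem 2.1 applies with an absolute constant, and its proof does not require the $v^i$ to be extreme points.

### 4.3 Combination with away steps

For $j=0,1,2,\dots$, run $2^j$ cycles of Algorithm 1 and then $2^j$ cycles of the away-step variant PolyCDwA [10]. Use one shuffled order throughout, and maintain the vertex weights in both phases.

After $t$ cycles, the last completed phase of Algorithm 1 has length at least $t/6$. Both methods are monotone and Theorem 2.1 is uniform over starting points, so its bound persists up to a factor $6$. At least $(t-1)/3$ of the cycles are PolyCDwA cycles. When $f$ is strongly convex, the linear rate of [10, Theorem 3.2] therefore holds as well, with $(t-1)/3$ in place of $t$.

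## Appendix A. Proof of Theorem 2.1

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $\kappa$ and $\nu$. The value of $C$ may change from line to line.

Exact line search gives $f(x^1)\le\min_if(v^i)$. If $D_A=0$, then $f$ is affine on $S$ and one cycle solves the problem. Otherwise, translate $x^*$ to the origin and move the linear part of $g$ at $Ax^*$ into $c$. After subtracting $f^*$ and rescaling $A$ and $f$, we may assume

$$x^*=0,\qquad f^*=g(0)=0,\qquad \nabla g(0)=0,\qquad L_g=D_A=1.$$

Then $\kappa^{-1}I\preceq\nabla^2g\preceq I$, and $\nabla^2g$ is $\nu$-Lipschitz. On $S$ we have $\|Ax\|\le1$ and, by optimality of the origin, $\langle c,x\rangle\ge0$. Fix convex weights $\lambda_i$ with $\sum_i\lambda_iv^i=0$. Since $\sum_i\lambda_if(v^i)=\sum_i\lambda_ig(Av^i)\le\frac12$, we have $f(x^1)\le\frac12$.

Let $g^*$ be the convex conjugate of $g$, and define

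$$G(x):=\nabla g(Ax),\qquad h_z(x):=\langle z,Ax\rangle-g^*(z)+\langle c,x\rangle .$$

The function $h_z(x)$ is affine in $x$ and concave in $z$, and $h_{G(x)}$ is the linearization of $f$ at $x$. The conjugate $g^*$ is $1$-strongly convex and $\kappa$-smooth, with $g^*\ge g^*(0)=0$. We have $Ax=\nabla g^*(G(x))$ and

$$f(x)-h_z(x)=g^*(z)-g^*(G(x))-\langle Ax,z-G(x)\rangle.$$

Therefore

$$\tfrac12\|z-G(x)\|^2\le f(x)-h_z(x)\le\tfrac\kappa2\|z-G(x)\|^2. \tag{A.1}$$

Using (A.1) with $z=0$ and the strong convexity of $g$, we get, for $x\in S$,

$$\|G(x)\|^2\le2f(x),\qquad \|Ax\|^2\le2\kappa f(x),\qquad 0\le\langle c,x\rangle\le f(x). \tag{A.2}$$

**Lemma A.1.** *Consider a step $x^+=x+\alpha(v^i-x)$ of Algorithm 1, and let $s=\|A(x^+-x)\|$. Then*
$$\|G(x^+)-G(x)\|\le s\le\alpha,\qquad s^2\le2\kappa\big(f(x)-f(x^+)\big),\qquad h_{G(x^+)}(v^i)\ge f(x^+).$$

*Proof of Lemma A.1.* The first claim follows from $L_g=D_A=1$. Exact line search gives $\langle\nabla f(x^+),w-x^+\rangle\ge0$ for all $w\in[x,v^i]$. Taking $w=x$ and using the strong convexity of $g$ gives the second claim. Taking $w=v^i$ gives the third. ∎

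The theorem will follow from a bound on the time needed to halve the error.

**Proposition A.2.** *There is a constant $C_0=C_0(\kappa,\nu)$ with the following property. Let $\epsilon,\delta\in(0,1/2]$, and set*
$$\Lambda=\log(M/\delta),\qquad T=\lceil C_0\Lambda^5/\epsilon\rceil,\qquad J=\lceil5\log_2M\rceil+2 .$$
*With probability at least $1-\delta$, no run of $JT$ cycles in the order $\sigma$ has all its objective values in $[\epsilon,2\epsilon]$.*

We prove this in Sections A.1–A.3. Throughout, we put

$$K:=T\epsilon\ge C_0\Lambda^5,\qquad S':=\{x\in S: f(x)\le2\epsilon\},\qquad \mathcal G:=\{\epsilon(1+a/M):a=0,\dots,M\}.$$

Note that $\Lambda\ge1$. We take $C_0\ge4\kappa$, and the implied constants do not depend on $C_0$.

### A.1 Two properties of a random order

A *loop* is a sequence $\gamma=(\gamma_k)_{k\in\mathbb Z_M}$ in $\mathbb R^n$ with $\sum_k\gamma_k=0$. Its shift by $a$ is $\gamma^{(a)}_k:=\gamma_{k-a}$. Let $\xi$ range over the nonzero integers in $(-M/2,M/2]$, and define

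$$\hat\gamma_\xi:=\frac1M\sum_k\gamma_ke^{-2\pi\mathrm i\xi k/M},\qquad \|\gamma\|_*^2:=\Big(\sum_\xi\frac1{|\xi|}\Big)\sum_\xi|\xi|\,\|\hat\gamma_\xi\|^2 .$$

This is a Hilbert norm on loops, a discrete form of the Sobolev $H^{1/2}$ norm. Fourier inversion and the Cauchy-Schwarz inequality give

$$\max_k\|\gamma_k\|\le\sum_\xi\|\hat\gamma_\xi\|\le\|\gamma\|_*. \tag{A.3}$$

For a level $\ell\in\mathcal G$, define the compact convex sets

$$Z_i(\ell):=\{z\in\mathbb R^n:\ \|z\|\le2\sqrt\epsilon,\ h_z(v^i)\ge\ell\},\qquad i\in[M].$$

Call $\ell$ *admissible* if all these sets are nonempty. If $z_i\in Z_i(\ell)$ for every $i$, then for every $z\in\mathbb R^n$,

$$\epsilon\le\ell\le\sum_i\lambda_ih_{z_i}(v^i)\le\sum_i\lambda_i\langle z_i-z,Av^i\rangle\le\max_i\|z_i-z\|. \tag{A.4}$$

The third inequality uses $g^*\ge0$ and $\sum_i\lambda_iv^i=0$.

For admissible $\ell$, let

$$p(\ell)^2:=\min_z\sum_i\operatorname{dist}(z,Z_i(\ell))^2 .$$

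Then $p$ is nondecreasing in $\ell$, and $p(\ell)\ge\epsilon$ by (A.4). For each such level, fix a minimizer $z^\circ$. Let $z_i^\circ$ be its projection onto $Z_i(\ell)$, and let $r_i=z^\circ-z_i^\circ$. Optimality gives $\sum_ir_i=0$. Thus $z^\circ$ is the mean of the points $z_i^\circ$, and $\|z^\circ\|\le2\sqrt\epsilon$. None of these objects depends on $\sigma$.

**Lemma A.3.** *With probability at least $1-\delta/2$, the following holds for every admissible $\ell$. If $z_k\in Z_{\sigma(k)}(\ell)$ for $k\in[M]$, $\bar z$ is the mean of these points, and $\gamma_k=z_k-\bar z$, then*
$$p(\ell)\lesssim\sqrt\Lambda\,\|\gamma\|_*.$$

*Proof of Lemma A.3.* Fix $\ell$. Write $p=p(\ell)$ and $\tau=\sigma^{-1}$, and let
$$F_\xi(\tau)=\Big\|\sum_ir_ie^{2\pi\mathrm i\xi\tau(i)/M}\Big\|.$$
For $i\ne i'$ we have $\mathbb E\,e^{2\pi\mathrm i\xi(\tau(i)-\tau(i'))/M}=-1/(M-1)$. Since $\sum_ir_i=0$, it follows that $\mathbb EF_\xi^2=p^2M/(M-1)\le2p^2$. Hence a median of $F_\xi$ is at most $2p$.

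Lemma C.1 applies with weights $2\|r_i\|$. By a union bound, with probability at least $1-\delta/2$ we have $F_\xi\lesssim\sqrt\Lambda\,p(\ell)$ for all frequencies and all admissible levels.

The projection inequality gives $\|r_i\|^2\le\langle r_i,z^\circ-z\rangle$ for all $z\in Z_i(\ell)$. Therefore, on this event,
$$p^2\le\sum_k\langle r_{\sigma(k)},z^\circ-z_k\rangle=-\sum_k\langle r_{\sigma(k)},\gamma_k\rangle\le\sum_\xi F_\xi\|\hat\gamma_\xi\|\lesssim\sqrt\Lambda\,p\,\|\gamma\|_*.$$
Dividing by $p$ completes the proof. ∎

We next define the displacement patterns. For levels $\ell^-<\ell^+$ in $\mathcal G$ and an integer $m\ge1$, put
$$Q=\sqrt{2\kappa T(\ell^+-\ell^-)}.$$
Let $\mathcal U=\mathcal U(\ell^-,\ell^+,m)$ be the set of tuples $(u_1,\dots,u_M)$ that can be written as $u_i=b_i(w_i-v^i)$, with $b_i\ge0$, $w_i\in S$, $f(w_i)\le\ell^+$, and

$$\sum_ib_i\le m\sqrt\Lambda\,Q,\qquad \sum_i\|Au_i\|^2\le Q^2,\qquad \sum_iu_i\in S'-S'. \tag{A.5}$$

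This set is compact, contains zero, and does not depend on $\sigma$. For a loop $\gamma$, define

$$X_\sigma(\gamma):=\max_{u\in\mathcal U}\sum_k\langle Au_{\sigma(k)},\gamma_k\rangle .$$

**Lemma A.4.** *With probability at least $1-\delta/2$, for all $(\ell^-,\ell^+,m)$, all loops $\gamma$ and all shifts $a$,*
$$X_\sigma(\gamma^{(a)})-X_\sigma(\gamma)\lesssim Q\sqrt{m\Lambda}\,\|\gamma\|_* .$$

*Proof of Lemma A.4.* Let $\mathcal N_m$ be the finite set given by Lemma C.3. Fix $(\ell^-,\ell^+,m)$ and $\tilde\gamma\in\mathcal N_m$. By (A.3), $\|\tilde\gamma_k\|\le2$ for all $k$. In terms of $\tau=\sigma^{-1}$,
$$X_\sigma(\tilde\gamma)=\max_{u\in\mathcal U}\sum_i\langle Au_i,\tilde\gamma_{\tau(i)}\rangle.$$
This function satisfies the hypothesis of Lemma C.1 with weights $4\|Au_i\|$, where $u$ is a maximizer at $\tau$. The weight vector has norm at most $4Q$.

Moreover, $X_\sigma(\tilde\gamma^{(a)})=X_{\sigma(\cdot+a)}(\tilde\gamma)$, so all shifts have the same distribution and a common median. Apply Lemma C.1 with $\theta=4\sqrt{C_1m\Lambda}$. Over all choices of $\ell^-,\ell^+,m,\tilde\gamma$ and $a$, the total failure probability is at most
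$$\sum_{m\ge1}4M(M+1)^2(2M^2+1)^m(\delta/M)^{C_1m}.$$
This is at most $\delta/2$ for a large absolute constant $C_1$. Outside the failure event,
$$X_\sigma(\tilde\gamma^{(a)})-X_\sigma(\tilde\gamma)\lesssim Q\sqrt{m\Lambda}$$
for all these choices.

Now let $\gamma$ be any loop. By positive homogeneity we may assume $\|\gamma\|_*=1$. Choose $\tilde\gamma\in\mathcal N_m$ as in Lemma C.3. Each $w_i$ is a convex combination of vertices, so
$$|\langle Au_i,\gamma_k-\tilde\gamma_k\rangle|\le2b_i/\sqrt m\qquad\text{for all }i,k.$$
By (A.5), replacing $\tilde\gamma$ by $\gamma$ changes each of the two maxima by at most $2Q\sqrt{m\Lambda}$. ∎

### A.2 Blocks of cycles

Fix an order $\sigma$ for which the conclusions of Lemmas A.3 and A.4 hold. The rest of the argument is deterministic.

Suppose that a run of $JT$ cycles has all its objective values in $[\epsilon,2\epsilon]$. Divide it into $J$ blocks of $T$ cycles. Let $f_0$ be the initial value and $f_j$ the value at the end of block $j$. For block $j$, define:

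* the decrease $\eta_j=f_{j-1}-f_j$, and the sum $B_j$ of all its step sizes;
* the averages $z_k=\frac1T\sum_tG(x^{t,k})$ for $k=0,\dots,M$, where $t$ runs over the block;
* the mean $\bar z$ of $z_1,\dots,z_M$, the loop $\gamma_k=z_k-\bar z$ for $k\in[M]$, and its norm $V_j=\|\gamma\|_*$;
* the largest level $\ell_j\in\mathcal G$ with $\ell_j\le f_j$.

By Lemma A.1 and (A.2), $G(x^{t,k})\in Z_{\sigma(k)}(\ell_j)$ for every $t$ in the block and every $k\in[M]$. By convexity,

$$z_k\in Z_{\sigma(k)}(\ell_j),\qquad k\in[M]. \tag{A.6}$$

In particular $\ell_j$ is admissible. We write $p_j=p(\ell_j)$, which is nonincreasing in $j$.

**Lemma A.5.** *Every block satisfies*
$$V_j\ge\epsilon,\qquad B_j\ge K,\qquad 2\epsilon/M\le\eta_j\le\epsilon .$$
*Moreover, there is an index $j\in\{3,\dots,J\}$ such that*
$$\eta_j\le2\eta_{j-1}\qquad\text{and}\qquad p_{j-2}\sqrt{\eta_j/\eta_{j-1}}\lesssim\sqrt\Lambda\,V_j. \tag{A.7}$$

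*Proof of Lemma A.5.* Apply (A.4), (A.6) and Lemma A.1. With the sum taken over the $TM$ steps of block $j$,
$$\epsilon\le\max_k\|\gamma_k\|\le\frac1T\sum s\le\min\Big\{\frac{B_j}T,\ \sqrt{\frac{2\kappa M\eta_j}T}\Big\}.$$
This gives $V_j\ge\epsilon$, $B_j\ge K$ and $\eta_j\ge K\epsilon/(2\kappa M)\ge2\epsilon/M$. The bound $\eta_j\le\epsilon$ holds because the values stay in $[\epsilon,2\epsilon]$. Using $\bar z$ as a candidate in the definition of $p_j$, we also get
$$p_j^2\le\sum_k\|\gamma_k\|^2\le\frac{2\kappa M^2\epsilon^2}{K}\le M^2\epsilon^2.$$

For $j\ge2$, the quantity $\Gamma_j=p_j^2p_{j-1}^2/\eta_j$ therefore lies in $[\epsilon^3,M^5\epsilon^3]$. Since $J-2\ge5\log_2M$, some $j\ge3$ has $\Gamma_{j-1}\le2\Gamma_j$. Equivalently,
$$p_{j-2}^2\,\eta_j/\eta_{j-1}\le2p_j^2.$$
The first inequality in (A.7) follows from $p_j\le p_{j-2}$. The second follows from Lemma A.3 and (A.6). ∎

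From now on we work in this block and write $\eta=\eta_j$, $B=B_j$ and $V=V_j$. Define its displacements by

$$u_{\sigma(k)}:=\sum_t\big(x^{t,k-1}-x^{t,k}\big),\qquad k\in[M]. \tag{A.8}$$

**Lemma A.6.** *If $C_0$ is large enough, the following hold.*

*(1) $B\lesssim V\sqrt{T\Lambda/\eta}$.*

*(2) There is a symmetric matrix $P\succeq I$ such that*
$$\sum_{k\in\mathbb Z_M}\big\|Au_{\sigma(k)}-TP(\gamma_{k-1}-\gamma_k)\big\|\lesssim1+V\sqrt{T\Lambda}.$$

*Proof of Lemma A.6.* Let $\ell=\ell_{j-2}$, and let $z^\circ,z_i^\circ,r_i$ be the objects attached to this level. Put $\beta=\eta_{j-1}/2$. By Lemma A.5, $\epsilon/M\le\beta\le1$ and $\beta\ge\eta/4$. Every iterate $x$ of block $j$ satisfies
$$f(x)\le f_{j-2}-\eta_{j-1}\le\ell+\epsilon/M-2\beta\le\ell-\beta.$$
Define
$$\psi(x)=\ell-h_{z^\circ}(x),\qquad R(x)=\|G(x)-z^\circ\|.$$
Since $R(x)\le4\sqrt\epsilon$, (A.1) gives

$$\beta+\tfrac12R(x)^2\le\psi(x)\le\ell-f(x)+\tfrac\kappa2R(x)^2\le9\kappa\epsilon. \tag{A.9}$$

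Below, sums without an index run over the steps $x^+=x+\alpha(v^i-x)$ of the block. Let $W=\sum s\|r_i\|$. Each vertex is visited $T$ times, so the Cauchy-Schwarz inequality and Lemma A.1 give $W\le p_{j-2}\sqrt{2\kappa T\eta}$. By (A.7),

$$W/\sqrt\beta\lesssim V\sqrt{T\Lambda}. \tag{A.10}$$

For a single step,
$$\psi(x^+)-\psi(x)=\alpha\big(h_{z_i^\circ}(x)-h_{z_i^\circ}(v^i)\big)+\langle r_i,A(x-x^+)\rangle .$$
Using $h_{z_i^\circ}(v^i)\ge\ell$ and (A.1), we obtain

$$\psi(x^+)-\psi(x)\le-\alpha\Big(\ell-f(x)+\tfrac12\|G(x)-z_i^\circ\|^2\Big)+s\|r_i\|. \tag{A.11}$$

Call the step *far* if $R(x)>2\|r_i\|$, and *near* otherwise. The expression in parentheses in (A.11) is always at least $\beta$. For a far step we have $\|G(x)-z_i^\circ\|\ge R(x)/2$, so by (A.9) it is also at least $\psi(x)/(4\kappa)$. Hence every step satisfies

$$\psi(x^+)-\psi(x)\le-\frac{\alpha}{4\kappa}\psi(x)\,\mathbf 1_{\rm far}+s\|r_i\|. \tag{A.12}$$

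For a near step, convexity gives $\langle\nabla f(x),x^+-x\rangle\le f(x^+)-f(x)\le0$. Therefore
$$\psi(x)-\psi(x^+)=\langle z^\circ-G(x),A(x^+-x)\rangle+\langle\nabla f(x),x^+-x\rangle\le sR(x)\le2s\|r_i\|.$$
Together with (A.11), this yields $\alpha\beta\le3s\|r_i\|$. Thus

$$\sum_{\rm near}\alpha\le3W/\beta,\qquad \sum_{\rm near}sR(x)\le2W. \tag{A.13}$$

(1) By (A.12), the bound $\psi\ge\beta$ and the concavity of the logarithm,
$$\log\psi(x^+)-\log\psi(x)\le-\frac\alpha{4\kappa}\mathbf 1_{\rm far}+\frac{s\|r_i\|}\beta .$$
Sum this over the block. By (A.9), any two values of $\psi$ in the block have ratio at most $9\kappa M$. Adding (A.13), we get $B\lesssim\Lambda+W/\beta$.

Since $B\ge K\ge C_0\Lambda$, the term $\Lambda$ can be absorbed when $C_0$ is large. Part (1) now follows from (A.10) and $\beta\ge\eta/4$.

(2) In the same way, the concavity of the square root gives
$$\sqrt{\psi(x^+)}-\sqrt{\psi(x)}\le-\frac\alpha{8\kappa}\sqrt{\psi(x)}\,\mathbf 1_{\rm far}+\frac{s\|r_i\|}{2\sqrt\beta}.$$
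Sum this over the block and use $sR(x)\le\alpha\sqrt{2\psi(x)}$. Together with (A.13) and $\sum s^2\le2\kappa\eta$, we obtain

$$\sum s\,(R(x)+s)\lesssim1+W/\sqrt\beta\lesssim1+V\sqrt{T\Lambda}. \tag{A.14}$$

Let $y^\circ=\nabla g^*(z^\circ)$ and $P=\nabla^2g(y^\circ)^{-1}$, so that $I\preceq P\preceq\kappa I$. We have $\|Ax-y^\circ\|\le\kappa R(x)$. On the segment $[Ax,Ax^+]$, the Hessian of $g$ is therefore within $\nu(\kappa R(x)+s)$ of $P^{-1}$. It follows that
$$\big\|A(x-x^+)-P\big(G(x)-G(x^+)\big)\big\|\le\kappa\nu s\,(\kappa R(x)+s).$$
Summing over the block and using (A.14) gives
$$\sum_{k=1}^M\big\|Au_{\sigma(k)}-TP(z_{k-1}-z_k)\big\|\lesssim1+V\sqrt{T\Lambda}.$$

Finally, $z_{k-1}-z_k=\gamma_{k-1}-\gamma_k$ for $k\ge2$. For $k=1$ the two sides differ by $z_0-z_M$. By telescoping, $T(z_0-z_M)$ is the difference of the values of $G$ at the two ends of the block. Its norm is at most $4\sqrt\epsilon$, which proves (2). ∎

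### A.3 Proof of Proposition A.2

We derive a contradiction from the block chosen above. Let $\ell^-=\ell_j$, and let $\ell^+$ be the smallest level in $\mathcal G$ with $\ell^+\ge f_{j-1}$. The grid spacing is at most $\eta/2$, so
$$\eta\le\ell^+-\ell^-\le2\eta.$$
Also $Q^2\le2\kappa K$, and hence $\sqrt\Lambda\,Q\le K\le B$. Choose $m=\lceil B/(\sqrt\Lambda\,Q)\rceil$. Then
$$B\le m\sqrt\Lambda\,Q\le2B.$$
We use the set $\mathcal U$ and the function $X_\sigma$ with these parameters.

*The loop has small correlation with $\mathcal U$.* Take any $u'\in\mathcal U$, with $u_i'=b_i'(w_i'-v^i)$. For $i=\sigma(k)$, (A.1) and (A.6) give
$$\langle A^\top z_k+c,u_i'\rangle=b_i'\big(h_{z_k}(w_i')-h_{z_k}(v^i)\big)\le b_i'(\ell^+-\ell^-).$$
Summing over $k$,
$$\sum_k\langle Au'_{\sigma(k)},\gamma_k\rangle\le4\eta B-\Big\langle A^\top\bar z+c,\ \sum_iu_i'\Big\rangle .$$
Since $\|\bar z\|\le2\sqrt\epsilon$ and $\sum_iu_i'\in S'-S'$, (A.2) bounds the last inner product by $(8\sqrt\kappa+2)\epsilon$ in absolute value. By Lemma A.6(1) and $\eta\le\epsilon\le V$,

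$$X_\sigma(\gamma)\lesssim\eta B+\epsilon\lesssim V\sqrt{\Lambda TV}+V. \tag{A.15}$$

*The same holds for every shift.* Using $Q\lesssim\sqrt{T\eta}$ and Lemma A.6(1) again,
$$Q^2m\Lambda\le2\sqrt\Lambda\,BQ\lesssim\Lambda TV.$$
Lemma A.4 and (A.15) therefore give, for all $a$,

$$X_\sigma(\gamma^{(a)})\lesssim V\sqrt{\Lambda TV}+V. \tag{A.16}$$

*Some shift has large correlation.* The tuple $u$ in (A.8) belongs to $\mathcal U$. To see this, write $u_i=b_i(w_i-v^i)$ for $i=\sigma(k)$. Here $b_i=\sum_t\alpha_{t,k}$, and $w_i$ is the corresponding weighted average of the points $x^{t,k-1}$ (take $w_i=0$ if $b_i=0$). Then $f(w_i)\le\ell^+$ and $\sum_ib_i=B$. Moreover,
$$\sum_i\|Au_i\|^2\le T\sum s^2\le2\kappa T\eta\le Q^2,$$
and $\sum_iu_i$ is the difference of the two endpoints of the block.

Take the shift $a$ given by Lemma C.2 for $\gamma$ and the matrix $P$ of Lemma A.6. By Lemma A.6(2) and (A.3),

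$$\frac{TV^2}{\Lambda^2}\lesssim\sum_k\big\langle TP(\gamma_{k-1}-\gamma_k),\gamma_{k-a}\big\rangle\le X_\sigma(\gamma^{(a)})+CV\big(1+V\sqrt{T\Lambda}\big). \tag{A.17}$$

Combine (A.16) with (A.17) and divide by $TV^2$. Since $TV\ge K$ and $T\ge K$,
$$\frac1{\Lambda^2}\lesssim\sqrt{\frac\Lambda{TV}}+\frac1{TV}+\sqrt{\frac\Lambda T}\lesssim\sqrt{\frac\Lambda K}.$$
Thus $K\lesssim\Lambda^5$, with a constant that does not depend on $C_0$. For large $C_0$ this contradicts $K\ge C_0\Lambda^5$. ∎

### A.4 Completing the proof of Theorem 2.1

Fix $\epsilon,\delta\in(0,1/2]$ and let $\Lambda=\log(M/\delta)$. Apply Proposition A.2 with parameters $(2^a\epsilon,\,2^{-a-1}\delta)$ for each integer $a\ge0$ such that $2^a\epsilon\le1/2$. With probability at least $1-\delta$, all these conclusions hold.

The objective values are nonincreasing and $f(x^1)\le1/2$. On this event, every run therefore reaches a value at most $\epsilon$ within
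$$1+\sum_{a\ge0}J\cdot\frac{2C_0\big((a+2)\Lambda\big)^5}{2^a\epsilon}\le\frac{C\Lambda^6}{\epsilon}$$
cycles. Given $t$, take $\epsilon=C\Lambda^6/t$. If this number exceeds $1/2$, the claim already follows from $f(x^1)\le1/2$. Undoing the normalization proves (1).

For (2), let $Y=t\,\mathrm{err}_t(\sigma)/(CL_gD_A^2)$. Part (1) says that $\mathbb P(Y^{1/6}>\log M+\theta)\le e^{-\theta}$ for $\theta\ge\log2$. Integrating this tail gives $\mathbb EY\lesssim\log^6M$. ∎

## Appendix B. Proof of Theorem 3.1

Write $M=2N+2$, and let $\epsilon\in(0,1/4]$. Take distinct numbers $c_0,\dots,c_N\in[0,1]$ with $c_0=4\epsilon$ and $c_N=0$. Let $S$ be the convex hull of the points
$$v_j^\pm=(\pm1,\ c_j,\ c_j^2),\qquad j=0,\dots,N .$$
The points $(c_j,c_j^2)$ lie on a parabola, so all $M$ points are vertices. We have $D^2\le6$, $C_f=4$ and $f^*=0$. Start from
$$x^0=\tfrac18(v_0^++v_0^-)+\tfrac38(v_N^++v_N^-)=(0,\epsilon,4\epsilon^2),$$
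where $f(x^0)=\epsilon$. Define the slopes
$$\phi_j^\pm(x):=\langle\nabla f(x),x-v_j^\pm\rangle=f(x)+\tfrac12x_1^2\mp x_1-c_j .$$

**Lemma B.1.** *In any order, every iterate satisfies $\phi_j^\pm(x)\le4\epsilon-c_j$ for all $j$. A step with slope $\phi$ decreases $f$ by at most $2\max\{\phi,0\}^2$.*

*Proof of Lemma B.1.* All iterates have $f(x)\le\epsilon\le1/4$, so $|x_1|<1$. Every vertex has value at least $1/2$, so no step has $\alpha=1$.

A nonzero step toward $v_j^+$ therefore increases $x_1$ and ends at a point where $\phi_j^+=0$. At that point,
$$x_1-\tfrac12x_1^2=f(x)-c_j\le\epsilon,$$
which gives $x_1\le2\epsilon$. By symmetry and induction, $|x_1|\le2\epsilon\le1/2$ for all iterates. Hence
$$\phi_j^\pm(x)\le\epsilon+2\epsilon^2+2\epsilon-c_j\le4\epsilon-c_j.$$
The second derivative of $f$ along the search segment is $(x_1\mp1)^2\ge1/4$, which gives the bound on the decrease. ∎

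### B.1 Proof of Theorem 3.1 (1)

Take $c_j=4\epsilon(1-j/N)$ and the order
$$v_0^+,\dots,v_N^+,\ v_0^-,\dots,v_N^-.$$
By Lemma B.1, the slopes toward $v_0^\pm$ are never positive. For $j\ge1$, the vertex $v_j^\pm$ is visited immediately after $v_{j-1}^\pm$, at a point where $\phi_{j-1}^\pm\le0$. Its slope is then at most $c_{j-1}-c_j=4\epsilon/N$.

A cycle therefore decreases $f$ by at most
$$2N\cdot2(4\epsilon/N)^2=64\epsilon^2/N.$$
With $\epsilon=\min\{1/4,\ N/(128t)\}$, we get $f(x^t)\ge\epsilon/2$. Since $N\ge M/4$, the claim follows. ∎

### B.2 Proof of Theorem 3.1 (2)

Take $\epsilon=1/(128t)$ and choose $c_1,\dots,c_{N-1}$ in $(4\epsilon,1]$. By Lemma B.1, only $v_N^\pm$ can have a positive slope, and that slope is at most $4\epsilon$. In any order, a cycle decreases $f$ by at most $64\epsilon^2$. Hence $f(x^t)\ge\epsilon/2=1/(256t)$. ∎

## Appendix C. Technical results

For a permutation $\tau$ and a nonempty set $\mathcal A$ of permutations of $[M]$, define the convex distance
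$$d_T(\tau,\mathcal A)=\sup_{\omega\ge0,\ \|\omega\|\le1}\ \min_{\tau'\in\mathcal A}\sum_{i:\,\tau(i)\ne\tau'(i)}\omega_i .$$
Talagrand [14, Theorem 5.1] proved that a uniformly random $\tau$ satisfies
$$\mathbb P(\mathcal A)\;\mathbb E\exp\big(d_T(\tau,\mathcal A)^2/16\big)\le1.$$
We use the following standard consequence.

**Lemma C.1.** *Let $F$ be a real function of permutations, and let $b>0$. Suppose that for every $\tau$ there is a weight vector $\omega\ge0$ with $\|\omega\|\le b$ such that*
$$F(\tau)-F(\tau')\le\sum_{i:\,\tau(i)\ne\tau'(i)}\omega_i\qquad\text{for all }\tau'.$$
*Then, for uniform $\tau$ and all $\theta>0$,*
$$\mathbb P\big(|F-\operatorname{Med}F|\ge b\theta\big)\le4e^{-\theta^2/16}.$$

*Proof of Lemma C.1.* If $\mathcal A=\{F\le y\}$ is nonempty and $F(\tau)\ge y+b\theta$, then $d_T(\tau,\mathcal A)\ge\theta$. Hence
$$\mathbb P(F\le y)\,\mathbb P(F\ge y+b\theta)\le e^{-\theta^2/16}.$$
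Apply this with $y=\operatorname{Med}F$ and with $y=\operatorname{Med}F-b\theta$. ∎

**Lemma C.2.** *For every loop $\gamma$ and every symmetric matrix $P\succeq I$, there is a shift $a$ such that*
$$\sum_k\langle P(\gamma_{k-1}-\gamma_k),\gamma_{k-a}\rangle\ge\frac{\|\gamma\|_*^2}{2(1+\log M)\log_2M}.$$

*Proof of Lemma C.2.* Let $\varrho(a)=\sum_k\langle P\gamma_k,\gamma_{k-a}\rangle$. The left-hand side equals $\varrho(a-1)-\varrho(a)$. Let $\Omega$ be its maximum over $a$. For every integer $q\ge1$, telescoping and Parseval's identity give
$$q\,\Omega\ge\varrho(0)-\varrho(q)\ge\frac12\sum_k\|\gamma_k-\gamma_{k-q}\|^2=2M\sum_\xi\sin^2\Big(\frac{\pi\xi q}M\Big)\|\hat\gamma_\xi\|^2 .$$

Consider the frequencies with $2^j\le|\xi|<2^{j+1}$, and take $q=\max\{1,\lfloor M/2^{j+2}\rfloor\}$. For these frequencies, $\frac18\le|\xi|q/M\le\frac12$. Therefore
$$\sin^2\Big(\frac{\pi\xi q}M\Big)\ge4\Big(\frac{\xi q}M\Big)^2\ge\frac{|\xi|q}{2M}.$$
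It follows that
$$\Omega\ge\sum_{2^j\le|\xi|<2^{j+1}}|\xi|\,\|\hat\gamma_\xi\|^2.$$
There are at most $\log_2M$ such bands, and $\sum_\xi1/|\xi|\le2(1+\log M)$. Summing over the bands completes the proof. ∎

The last lemma is the perceptron covering argument; see [15] for this technique.

**Lemma C.3.** *Suppose $\|Av^i\|\le1$ for all $i$. For every integer $m\ge1$ there is a set $\mathcal N_m$ of at most $(2M^2+1)^m$ loops, each with $\|\cdot\|_*\le2$, that has the following property. For every loop $\gamma$ with $\|\gamma\|_*\le1$, some $\tilde\gamma\in\mathcal N_m$ satisfies*
$$|\langle\gamma_k-\tilde\gamma_k,Av^i\rangle|\le m^{-1/2}\qquad\text{for all }i,k\in[M].$$

*Proof of Lemma C.3.* By (A.3), the $2M^2$ linear functionals $\gamma\mapsto\pm\langle\gamma_k,Av^i\rangle$ have norm at most $1$ on the Hilbert space of loops. Let $\Phi$ be the set of loops that represent them.

Start from $\tilde\gamma=0$. While some $\varphi\in\Phi$ has $\langle\gamma-\tilde\gamma,\varphi\rangle_*>m^{-1/2}$, add $m^{-1/2}\varphi$ to $\tilde\gamma$. Each addition decreases $\|\gamma-\tilde\gamma\|_*^2$ by more than $1/m$, so the process stops after fewer than $m$ additions.

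The output has the required approximation property. It also satisfies $\|\gamma-\tilde\gamma\|_*\le1$, and hence $\|\tilde\gamma\|_*\le2$. Let $\mathcal N_m$ be the set of all possible outputs. Each is determined by a sequence of at most $m$ elements of $\Phi$, which gives the bound on $|\mathcal N_m|$. ∎
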